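\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\cH{{\mathcal H}}
\def\cD{{\mathcal D}}
\def\cO{{\mathcal O}}
\def\<{\langle}
\def\>{\rangle}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\title[Normality from finitely many shifts]{A Characterization of the Normal
Distribution by Finitely Many Noncentral Chi-Square Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 62E10. Secondary: 60E10, 44A12.}
\keywords{Cumulants, characterization of normal distribution, noncentral
chi-square statistic, quadratic forms, spherical harmonics}

\begin{document}
\begin{abstract}
By a theorem of Kagan and Shalaevski, i.i.d.\ random variables
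$X_1,\dots,X_n$, $n\geq2$, are normal if the law of $\sum_i(X_i+a_i)^2$ is a
function of $\sum_i a_i^2$ as $a$ runs through all of $\R^n$. We prove that
three shifts $a$ of equal length suffice, provided that the three points
$(\sum_i a_i,\sum_i a_i^4)$ are not collinear. For independent variables with
different laws, $2n+1$ generic shifts suffice. For every nonnegative quadratic
form $Q$ of rank at least two, we find fewer than $6n$ shifts on one level set
of $Q$ such that equality of the laws of $Q(X+a)$ forces the independent
variables occurring in $Q$ to be normal. None of these results assumes any
moments. If equality of laws is replaced by equality of all moments, the
numbers $3$ and $2n+1$ remain sufficient and are optimal for generic shifts. In
Cook's setting of two independent random vectors, every Zariski dense subset of
a sphere suffices, but no finite set does if one of the vectors has dimension
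at least two.
\end{abstract}
\maketitle

\section{Introduction}
\begin{quote}
\textit{Yu.\,V. Linnik conjectured that the property of the normal law stated
above is a characteristic one.
A.\,M. Kagan and O.\,V. Shalaevski \cite{KS} (translated from the Russian).}
\end{quote}

This paper asks how much of the hypothesis is needed in the characterizations
of the normal law given in \cite{KS}, \cite{Cook}, \cite{KL} and \cite{Ejs}.
For independent $N(0,\sigma^2)$ errors $X_1,\dots,X_n$, the law of
$\sum_i(X_i+a_i)^2$, and hence the power of the chi-square test against the
alternative $a$, is determined by the noncentrality $\sum_i a_i^2$. Kagan and
Shalaevski \cite{KS} confirmed Linnik's conjecture that for $n\geq2$ no other
i.i.d.\ errors have this property. Cook \cite{Cook} needed only that the errors
split into two independent vectors. Kagan and Letac \cite{KL} treated the
statistic $\sum_i(X_i-\overline X+a_i)^2$ of the one-way analysis of variance.
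Ejsmont \cite{Ejs} showed by means of cumulants, for variables with all
moments, that Cook's theorem is governed by the linear part of the statistic. A
test of normality based on this circle of ideas is given in \cite{EMO}, and
free analogues are proved in \cite{HKNY} and \cite{EL}.

These theorems compare a continuum of alternatives $a$, which yields a
functional equation in $a$. For linear statistics the situation is different:
since P\'olya \cite{Polya} and Linnik (see \cite[Chapter 2]{KLR}) it has been
known that a single identity in law can characterize the normal distribution.
We show that the noncentral chi-square property also reduces to finitely many
identities. We know of no earlier result of this kind. For example, if
$X_1,X_2$ are i.i.d.\ and
$$(X_1+5)^2+X_2^2,\qquad (X_1-5)^2+X_2^2,\qquad (X_1+3)^2+(X_2+4)^2$$
have the same law, then $X_1$ is normal with mean zero.

The table lists our results for independent variables. In each row the shifts
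have a common, arbitrarily prescribed, positive noncentrality. ``Generic''
means that almost every choice works; in the first three rows the condition on
the shifts is explicit.
\begin{center}\small
\begin{tabular}{llll}
Statistic & Further assumption & Shifts & Result\\ \hline
$\sum(X_i+a_i)^2$, $n\geq2$ & identical laws & $3$ generic & Cor.~\ref{cor:three}\\
$\sum(X_i+a_i)^2$, $n\geq2$ & none & $2n+1$ generic & Thm.~\ref{thm:KS}\\
$\sum(X_i-\overline X+a_i)^2$, $n\geq3$ & identical laws & $3$ generic & Thm.~\ref{thm:anova}\\
any form $Q\geq0$ of rank $\geq2$ & none & $<6n$ chosen & Thm.~\ref{thm:main}\\
any form $Q\geq0$ of rank $\geq2$ & all moments & $2n+1$ generic & Thm.~\ref{thm:main}
\end{tabular}
\end{center}
The last two rows cover every sum of squares with at least two degrees of
freedom in a linear model. Proposition \ref{prop:sharp} shows that for generic
shifts the first two counts are optimal when the statistics are compared
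through all their moments. Whether they are optimal for equality in law is left
open. For Cook's theorem there is a dichotomy: a finite set of shifts can be
used if and only if both vectors are one-dimensional, although any Zariski
dense subset of a sphere is always enough (Theorem \ref{thm:cook} and
Proposition \ref{prop:nofinite}).

With finitely many shifts there is no functional equation in $a$, and the main
difficulty is to exclude heavy tails. In the general case we combine the
identities so as to isolate a spherical polynomial which is positive in every
direction in which a single large observation can move the sample. This gives
all moments at once. The first moment of the statistic that is not constant on
the sphere then lies in a space of dimension at most $2n+1$ which does not
depend on the laws. For $\sum_i(X_i+a_i)^2$ we use the transform
$\E e^{-t(X+a)^2}$, which appears in \cite{KS} with $t=1$. We keep $a$ fixed and
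let $t$ vary, which leads to a Riccati equation.

Section 2 prepares the facts about cumulants and spherical harmonics that we
need. Section 3 contains the theorem for general quadratic forms and the
results for random vectors. Section 4 gives the smaller counts for the two
classical statistics, and we close with open problems.

\section{Cumulants and moments}

Throughout, $d\geq2$, $\rho>0$ and $S_\rho=\{a\in\R^d:|a|=\rho\}$. Constants
count as normal random variables. Let $A\subset S_\rho$ be nonempty. A random
vector $Y$ in $\R^d$ is called
\begin{itemize}
\item \emph{$A$-invariant} if $|Y+a|^2$ has the same law for all $a\in A$;
\item \emph{$A$-invariant in moments} if $Y$ has all moments and, for each
$m\geq1$, the number $\E|Y+a|^{2m}$ is the same for all $a\in A$.
\end{itemize}
We use two classical theorems (see \cite{Bryc}). By Marcinkiewicz's theorem, a
characteristic function which is the exponential of a polynomial is normal. By
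Cram\'er's theorem, independent variables with a normal sum are normal.

Let $\cH_k$ be the space of real homogeneous harmonic polynomials of degree $k$
on $\R^d$. Let $Z_k(\xi,y)$ be its reproducing kernel for the uniform
probability measure $d\omega$ on $S_1$; it belongs to $\cH_k$ in each variable.
The following facts can be found in \cite[Chapter 2]{AH}.
\begin{itemize}
\item The spaces $\cH_k$ are mutually orthogonal on the sphere. A homogeneous
polynomial $f$ of degree $p$ has a unique expansion
$f(\xi)=\sum_k|\xi|^{p-k}f_k(\xi)$ with $f_k\in\cH_k$. Here and in similar sums
$0\leq k\leq p$ and $k\equiv p \pmod 2$.
\item There are constants $\beta_{p,k}>0$ such that
\begin{equation}\label{eq:zonal}
\<\xi,y\>^p=\sum_k\beta_{p,k}\,|\xi|^{p-k}|y|^{p-k}Z_k(\xi,y).
\end{equation}
Indeed, the formulas of Funk--Hecke and Rodrigues show that $\beta_{p,k}$ is a
positive multiple of $\int_{-1}^1s^{p-k}(1-s^2)^{k+(d-3)/2}ds$.
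\end{itemize}

Write $r_p$ for the $p$th cumulant. If $Y$ has all moments, we put
$$M_p(\xi)=\E\<\xi,Y\>^p,\qquad T_p(\xi)=r_p(\<\xi,Y\>),$$
and denote the harmonic components of these polynomials by $M_{p,k}$ and
$T_{p,k}$. We say that $Y$ has \emph{radial cumulants} if $T_{p,k}=0$ whenever
$k\geq1$. The next lemma computes the first nontrivial moment of $|Y+a|^2$ as a
function of $a$. The idea of studying such a polynomial comes from the work of
Lin and Pinkus on spherical means; see \cite{AQ}.

\begin{lem}\label{lem:first}
Suppose that $Y$ has all moments and that its cumulants are not radial. Let
$2m$ be the least value of $p+k$ over the pairs with $k\geq1$ and
$T_{p,k}\neq0$. Then there are numbers $\gamma_k>0$ such that
\begin{equation}\label{eq:first}
\E|Y+a|^{2m}=\mathrm{const}+\sum_{k=1}^m\gamma_kT_{2m-k,k}(a),
\qquad a\in S_\rho.
\end{equation}
In particular, this function is not constant on $S_\rho$.
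\end{lem}
\begin{proof}
We first check that
\begin{equation}\label{eq:MT}
M_{p,k}=T_{p,k}\qquad\text{if }k\geq1\text{ and }p+k\leq2m.
\end{equation}
By the moment-cumulant formula, $M_p-T_p$ is a sum of products of two or more
factors $|\xi|^{q-j}T_{q,j}(\xi)$, whose degrees $q\geq1$ add up to $p$. A
nonzero factor with $j\geq1$ has $q+j\geq2m$, hence $q\geq m$. Since $p<2m$, a
nonzero product contains at most one such factor. If it contains none, it
contributes only to $M_{p,0}$. If it contains one, it contributes only to
$M_{p,j}$, and $p+j>q+j\geq2m$. This proves \eqref{eq:MT}.

For $a\in S_\rho$ we have
$$\E|Y+a|^{2m}=\sum_{j+l+h=m}\frac{m!}{j!\,l!\,h!}\,2^j\rho^{2h}\,
\E\big(\<a,Y\>^j|Y|^{2l}\big).$$
By \eqref{eq:zonal}, $M_{p,k}(a)=\beta_{p,k}\E(|Y|^{p-k}Z_k(a,Y))$, and so
$$\E\big(\<a,Y\>^j|Y|^{2l}\big)=\sum_{k\leq j,\ k\equiv j}
\frac{\beta_{j,k}}{\beta_{j+2l,k}}\,\rho^{j-k}M_{j+2l,k}(a).$$
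Here $(j+2l)+k\leq2m$, with equality only if $k=j$ and $h=0$. Thus
\eqref{eq:MT} and the choice of $m$ give \eqref{eq:first} with
$\gamma_k=\binom mk2^k\beta_{k,k}/\beta_{2m-k,k}$. The terms of
\eqref{eq:first} are orthogonal on the sphere, and at least one term with
$k\geq1$ is nonzero.
\end{proof}

The proof of the second lemma follows the usual route to the
Darmois--Skitovich theorem \cite{KLR}.

\begin{lem}\label{lem:radial}
Let $Y=Y_1+\dots+Y_n$, where the $Y_i$ are independent and $Y_i$ takes values
in a proper linear subspace $V_i$ of $\R^d$. If $Y$ has all moments and radial
cumulants, then $Y\sim N(0,\sigma^2I)$ for some $\sigma\geq0$.
\end{lem}
\begin{proof}
We have $T_p=0$ for odd $p$, and $T_{2q}(\xi)=c_q|\xi|^{2q}$. By independence
every $Y_i$ has all moments and $T_p(\xi)=\sum_ir_p(\<\xi,Y_i\>)$. Choose
nonzero vectors $\nu_i\perp V_i$. The derivative $\partial_{\nu_i}$ annihilates
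the $i$th summand, so $\partial_{\nu_1}\cdots\partial_{\nu_n}T_p=0$. On the
other hand, for $q\geq n$,
$$\partial_{\nu_1}\cdots\partial_{\nu_n}|\xi|^{2q}
=|\xi|^{2(q-n)}\Big(\frac{2^nq!}{(q-n)!}\prod_i\<\nu_i,\xi\>+|\xi|^2f(\xi)\Big)$$
for some polynomial $f$. This is not zero, because $|\xi|^2$ is irreducible
over $\R$ and cannot divide a product of real linear forms. Hence $c_q=0$ for
$q\geq n$.

The moment generating series of $\<\xi,Y\>$ is therefore the Taylor series of
the exponential of a polynomial, and it converges everywhere. By
Marcinkiewicz's theorem $\<\xi,Y\>\sim N(0,c_1|\xi|^2)$ for every $\xi$.
\end{proof}

A \emph{weight} on $A$ is a finitely supported function $c:A\to\R$. We write
$c[f]=\sum_ac(a)f(a)$. For $k\geq1$ let $\cD_k(A)$ be the linear space of the
polynomials
$$H(y)=\sum_ac(a)\<a,y\>^k,$$
where $c$ runs through the weights such that $c[f]=0$ for all polynomials $f$
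of degree less than $k$. We call $A$ \emph{Zariski dense} if every polynomial
vanishing on $A$ vanishes on $S_\rho$.

\begin{lem}\label{lem:weights}
\textup{(a)} Let $e,e'$ be orthonormal and let $z(y)=\<y,e\>+i\<y,e'\>$. If $A$
contains $2k+1$ points of the plane spanned by $e,e'$, then the real and
imaginary parts of $z^k$ belong to $\cD_k(A)$.

\textup{(b)} If $A$ is Zariski dense, then $\cH_k\subset\cD_k(A)$.
\end{lem}
\begin{proof}
(a) Write the points as $a=\rho(e\cos\theta_a+e'\sin\theta_a)$. By the
Vandermonde determinant there are complex numbers $c(a)$ such that
$\sum_ac(a)e^{ij\theta_a}$ equals $1$ for $j=-k$ and $0$ for $-k<j\leq k$. Then
$c$ annihilates the polynomials of degree less than $k$. Since
$\<a,y\>=\frac\rho2(e^{-i\theta_a}z+e^{i\theta_a}\bar z)$, we get
$\sum_ac(a)\<a,y\>^k=(\rho/2)^kz^k$. Now take real and imaginary parts.

(b) The evaluations at points of $A$ span the dual of the space of polynomial
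functions of degree at most $k$ on $S_\rho$. Given $H\in\cH_k$, there is thus a
weight with $c[f]=\int f(\rho\omega)H(\omega)\,d\omega$ on this space. It
annihilates the polynomials of degree less than $k$, and \eqref{eq:zonal} gives
$\sum_ac(a)\<a,y\>^k=\rho^k\beta_{k,k}H(y)$.
\end{proof}

\section{The Characterization theorem}

The main theorem rests on two propositions. The first shows that finitely many
identities in law can force the existence of all moments.

\begin{prop}\label{prop:moments}
Let $Y=Y_1+\dots+Y_n$, $n\geq2$, where the $Y_i$ are independent and $Y_i$
takes values in a linear subspace $V_i$ of $\R^d$. Suppose that some finite sum
$P=\sum_kH_k$, with $k\geq2$ even and $H_k\in\cD_k(A)$, is strictly positive at
all unit vectors of $V_1\cup\dots\cup V_n$. If $Y$ is $A$-invariant, then $Y$
has all moments.
\end{prop}
\begin{proof}
Fix $p\geq1$. For $R\geq1$ and $s,x\geq0$ put
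$$g(s)=\Big(\frac{1+s}{1+s/R}\Big)^p,\qquad G(x)=g(x^2),\qquad J=\E G(|Y|).$$
Then $1\leq g(s)\leq\min\{R^p,(1+s)^p\}$ and $0\leq g'(s)\leq pg(s)/(1+s)$. In
particular $J<\infty$, and
\begin{equation}\label{eq:doubling}
g(s')\leq\lambda^pg(s)\qquad\text{if }\lambda\geq1\text{ and }
1+s'\leq\lambda(1+s).
\end{equation}
Since $g(s)$ increases to $(1+s)^p$ as $R\to\infty$, it is enough to bound $J$
uniformly in $R$. The constants $C$ below do not depend on $R$, nor on the
parameters $R'$ and $L$ introduced later.

\emph{Step 1: test functions.} Fix one of the even numbers $k$, and let $c$ be
a weight defining $H_k$. For $R'\geq1$ put
$$w(s)=\frac{g(s)}{(1+s)^{k/2}(1+s/R')^{k}},\qquad
\phi(s)=\frac1{(k-1)!}\int_s^\infty(u-s)^{k-1}w(u)\,du.$$
The function $\phi$ is bounded on $[0,\infty)$, $\phi^{(k)}=w$, and
$|w'(s)|\leq Cw(s)/(1+s)$.

Let $s_0=|y|^2+\rho^2$, so that $|y+a|^2=s_0+2\<a,y\>$. For $s$ between $s_0$
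and $|y+a|^2$, the ratio $(1+s)/(1+|y|^2)$ lies between two positive constants
depending only on $\rho$. We expand $\phi$ at $s_0$ up to order $k$. The weight
$c$ annihilates the terms of order less than $k$, so by \eqref{eq:doubling}
$$\Big|\sum_ac(a)\phi(|y+a|^2)-\frac{2^k}{k!}H_k(y)w(s_0)\Big|
\leq\frac{C|y|^{k+1}G(|y|)}{(1+|y|^2)^{k/2+1}}\leq\frac{CG(|y|)}{1+|y|}.$$
By $A$-invariance and $c[1]=0$ we have $\E\sum_ac(a)\phi(|Y+a|^2)=0$.

Put $\hat y=y/|y|$, with $\hat0=0$. As $R'\to\infty$, the function
$H_k(y)w(s_0)$ converges boundedly to $H_k(y)(1+s_0)^{-k/2}g(s_0)$. By
\eqref{eq:doubling}, this limit differs from $H_k(\hat y)G(|y|)$ by at most
$CG(|y|)/(1+|y|)$. Taking expectations and summing over $k$, we obtain for
every $L\geq1$
\begin{equation}\label{eq:step1}
\E\big(P(\hat Y)G(|Y|)\big)\leq C\,\E\frac{G(|Y|)}{1+|Y|}
\leq C(1+L^2)^p+\frac{CJ}{L}.
\end{equation}

\emph{Step 2: two large summands are rare.} By compactness there are
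$\eta,\delta>0$ such that $P\geq\eta$ at all unit vectors within distance
$\delta$ of $\bigcup_iV_i$. Let $\Omega$ be the event that either $Y=0$, or
$\operatorname{dist}(\hat Y,V_i)>\delta$ for all $i$. Then
\begin{equation}\label{eq:split}
\eta J\leq\E\big(P(\hat Y)G(|Y|)\big)+C\,\E\big(G(|Y|)1_\Omega\big).
\end{equation}
Let $Y^*$ be the second largest of the numbers $|Y_1|,\dots,|Y_n|$. If $|Y_i|$
is the largest, then on $\Omega$ we have
$\delta|Y|\leq|Y-Y_i|\leq(n-1)Y^*$. Hence, by \eqref{eq:doubling},
$$G(|Y|)1_\Omega\leq CG(Y^*)\leq
C(1+L^2)^p+C\sum_{i\neq j}G(|Y_i|)1_{\{|Y_j|>L\}}.$$
Next choose $L_0$ with $\Prob(|Y-Y_i|\leq L_0)\geq1/2$ for all $i$. The event
$\{|Y-Y_i|\leq L_0\}$ is independent of $Y_i$, and on it
$G(|Y_i|)\leq CG(|Y|)$. Thus $\E G(|Y_i|)\leq CJ$. Inserting these bounds and
\eqref{eq:step1} into \eqref{eq:split}, and using the independence of $Y_i$ and
$Y_j$, we get
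$$J\leq C(1+L^2)^p+C\Big(\frac1L+\max_j\Prob(|Y_j|>L)\Big)J.$$
For large $L$, chosen independently of $R$, the last term is at most $J/2$.
This gives the required bound.
\end{proof}

The second proposition shows that the function \eqref{eq:first} is confined to
a small space. The construction is modelled on the least interpolation space of
de Boor and Ron \cite{BR}. We say that $A$ is a \emph{uniqueness set} for a
space of functions if no nonzero member of that space vanishes on $A$.

\begin{prop}\label{prop:W}
Let $v_1,\dots,v_n$ span $\R^d$. There is a space $W$ of polynomial functions
on $S_\rho$, containing the affine functions and of dimension at most $2n+1$,
with the following property. Let $A$ be a uniqueness set for $W$ and let
$X_1,\dots,X_n$ be independent. If $Y=\sum_iX_iv_i$ is $A$-invariant in
moments, then $Y\sim N(0,\sigma^2I)$ for some $\sigma\geq0$.
\end{prop}
\begin{proof}
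We may discard the vectors $v_i$ that are zero. Put $u_i=v_i/|v_i|$. For
$k\geq1$ define $\Lambda_k:\R^n\to\cH_k$ by
$\Lambda_kx=\sum_ix_iZ_k(\cdot,u_i)$, and let
$$U_1=U_2=\R^n,\qquad U_{k+2}=U_k\cap\ker\Lambda_k,\qquad
W=\R+\sum_{k\geq1}\Lambda_kU_k.$$
Since $\dim\Lambda_kU_k=\dim U_k-\dim U_{k+2}$, the odd $k$ together contribute
at most $n$ to $\dim W$, and so do the even $k$. Thus $\dim W\leq2n+1$. The
space $\Lambda_1U_1$ consists of all linear forms.

If $Y$ has all moments, so do the $X_i$. Let $x^{(p)}\in\R^n$ have the
coordinates $r_p(|v_i|X_i)$. Then $T_p(\xi)=\sum_ix_i^{(p)}\<\xi,u_i\>^p$, and
\eqref{eq:zonal} gives $T_{p,k}=\beta_{p,k}\Lambda_kx^{(p)}$.

Suppose that the cumulants of $Y$ are not radial, and take $m$ from Lemma
\ref{lem:first}. Let $1\leq k\leq m$ and $p=2m-k$. By the minimality of $m$ we
have $T_{p,j}=0$ for $1\leq j<k$, $j\equiv k\pmod2$. This says that
$x^{(p)}\in U_k$, so $T_{p,k}\in W$. Hence the function \eqref{eq:first}
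belongs to $W$. It is constant on $A$ but not on $S_\rho$, which is impossible
because $W$ contains the constants. So the cumulants are radial, and Lemma
\ref{lem:radial} applies.
\end{proof}

\noindent
Together the two propositions give the main result.

\begin{theo}\label{thm:main}
Let $Q$ be a nonnegative quadratic form on $\R^n$ of rank $d\geq2$, written as
$Q(x)=|Bx|^2$ with $B:\R^n\to\R^d$ linear and onto. For every $\rho>0$ there is
a set $F$ of fewer than $6n$ vectors $b$ with $Q(b)=\rho^2$ such that, for
every random vector $X=(X_1,\dots,X_n)$ with independent coordinates, the
following are equivalent:
\begin{enumerate}
\item[(i)] $Q(X+b)$ has the same law for all $b\in F$;
\item[(ii)] $BX\sim N(0,\sigma^2I)$ for some $\sigma\geq0$.
\end{enumerate}
In this case every $X_i$ on which $Q$ depends is normal.

If only vectors $X$ with all moments are considered, then for almost every
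choice of $2n+1$ points of $S_\rho$ one may take for $F$ any preimages of these
points under $B$.
\end{theo}
\begin{proof}
Let $v_i$ be the columns of $B$ and let $Y=BX=\sum_iX_iv_i$. Then
$Q(X+b)=|Y+Bb|^2$, so (i) says that $Y$ is $A$-invariant for $A=BF$. Clearly
(ii) implies (i). If (ii) holds and $v_i\neq0$, then $X_i$ is normal by
Cram\'er's theorem applied to $\<v_i,Y\>$. It remains to choose
$A\subset S_\rho$ so that (i) implies (ii).

Take $W$ from Proposition \ref{prop:W}. Suppose that some points have been
chosen and that the subspace of $W$ vanishing at them contains a function
$f\neq0$. Adding a point at which $f\neq0$ lowers the dimension of this
subspace by one, and the zero set of $f$ in $S_\rho$ has measure zero. Hence
almost every choice of $2n+1$ points is a uniqueness set for $W$. This proves
the last assertion.

In general, choose orthonormal vectors $e,e'$ with $\<e,v_i\>\neq0$ whenever
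$v_i\neq0$. Take any $4n+1$ points of $S_\rho$ in their plane. Since $W$
contains the affine functions, the subspace of $W$ vanishing at these points
has dimension at most $2n-2$. After adding at most $2n-2$ points we obtain a
uniqueness set $A$ for $W$ with at most $6n-1$ elements.

Let $z$ be as in Lemma \ref{lem:weights}, and for $v_i\neq0$ put
$\zeta_i=z(v_i)^2/|v_i|^2\neq0$. By part (a) of that lemma, the polynomial
$$P(y)=\operatorname{Re}\Big(1-\prod_{i:\,v_i\neq0}
\big(1-z(y)^2/\zeta_i\big)\Big)$$
belongs to $\cD_2(A)+\cD_4(A)+\dots+\cD_{2n}(A)$. Moreover
$P(\pm v_i/|v_i|)=1$. If $Y$ is $A$-invariant, Proposition \ref{prop:moments}
with $V_i=\R v_i$ shows that $Y$ has all moments. Then (ii) follows from
Proposition \ref{prop:W}.
\end{proof}

The same tools apply to independent random vectors.

\begin{theo}\label{thm:cook}
Let $Y=Y_1+\dots+Y_n$, $n\geq2$, where the $Y_i$ are independent and $Y_i$
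takes values in a proper linear subspace $V_i$ of $\R^d$. If $Y$ is
$A$-invariant for a Zariski dense set $A\subset S_\rho$, then
$Y\sim N(0,\sigma^2I)$ for some $\sigma\geq0$.
\end{theo}
\begin{proof}
Choose nonzero $\nu_i\perp V_i$ and put $f(y)=\prod_i\<\nu_i,y\>^2$. On the
unit sphere, $\int f\,d\omega-f$ is a sum of harmonics of degrees
$2,4,\dots,2n$, and it is positive on every $V_i$. By Lemma
\ref{lem:weights}(b) and Proposition \ref{prop:moments}, $Y$ has all moments.
Each polynomial $\E|Y+a|^{2m}$ is constant on $A$, hence on $S_\rho$. Lemmas
\ref{lem:first} and \ref{lem:radial} finish the proof.
\end{proof}

For two complementary coordinate subspaces, this is the theorem of Cook
\cite{Cook} (see also \cite[Corollary 3.3]{Ejs}), with the set of all shifts
replaced by a subset of one sphere, which may be countable. If both subspaces
are lines, a finite set is enough by Theorem \ref{thm:main}. In all other cases
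it is not. The reason is that spherical means with finitely many centres do not
determine a compactly supported function. This is a known fact (see \cite{AQ}
for the plane), and we include a short proof.

\begin{prop}\label{prop:nofinite}
Let $2\leq m<n$ and let $A\subset\R^n$ be finite and nonempty. There is a
nonnormal vector $X$, with $(X_1,\dots,X_m)$ independent of
$(X_{m+1},\dots,X_n)$, such that for every $a\in A$ the statistic $|X+a|^2$ has
the same law as for a standard normal vector.
\end{prop}
\begin{proof}
Let $A'$ be the projection of $A$ onto the first $m$ coordinates. At a fixed
point $a\in\R^m$, the Taylor polynomials of order $D$ of smooth radial
functions span a space of dimension at most $D+1$. Indeed, near $a\neq0$ such a
function is a smooth function of $|x|^2$, and at $a=0$ its Taylor polynomial is
radial. The space of polynomials of degree at most $D$ has dimension at least
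$\binom{D+2}2$, which exceeds $|A'|(D+1)$ for large $D$. So there is a real
polynomial $q\neq0$ such that $q(-\partial)\Phi$ vanishes on $A'$ for every
smooth radial $\Phi$.

Let $\chi\neq0$ be a real, smooth, radial function with compact support, and
put $f=q(\partial)\chi$. The Fourier transform shows that $f\neq0$. For smooth
$\phi$, the function $\Phi(a)=\int\chi(x)\phi(|x+a|^2)\,dx$ is smooth and
radial, whence
$$\int f(x)\phi(|x+a|^2)\,dx=(q(-\partial)\Phi)(a)=0,\qquad a\in A'.$$
In particular $\int f=0$. Adding a small nonzero multiple of $f$ to the
standard normal density on $\R^m$ gives a nonnormal density, and for $a\in A'$
it does not change the law of $|x+a|^2$. Give $(X_1,\dots,X_m)$ this density,
and let $(X_{m+1},\dots,X_n)$ be an independent standard normal vector.
\end{proof}

\section{Three shifts}

We now turn to the statistic $\sum_i(X_i+a_i)^2$, so that $d=n\geq2$. To treat
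equal and unequal laws together, we fix a partition of $\{1,\dots,n\}$ into
nonempty classes $I_1,\dots,I_N$, and write
$$s_{k,j}(a)=\sum_{i\in I_j}a_i^k,\qquad s_k(a)=\sum_{i=1}^na_i^k.$$

\begin{theo}\label{thm:KS}
Let $X_1,\dots,X_n$ be independent, and identically distributed within each
class. Suppose that the $2N+1$ functions
\begin{equation}\label{eq:functions}
s_{1,1},\dots,s_{1,N},\quad s_{2,1},\dots,s_{2,N},\quad s_4
\end{equation}
are linearly independent on $A\subset S_\rho$. If $X=(X_1,\dots,X_n)$ is
$A$-invariant, or $A$-invariant in moments, then all the $X_i$ have the same
law $N(0,\sigma^2)$.

The condition on $A$ holds for almost every set of $2N+1$ points. It also holds
if $A$ consists of the $2n$ points $\pm\rho e_i$ on the coordinate axes and any
one further point $b\in S_\rho$.
\end{theo}
\begin{proof}
We begin with the last two assertions. A combination of the functions
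\eqref{eq:functions} that vanishes at all points $\pm\rho e_i$ is a multiple of
$s_4-\rho^2\sum_js_{2,j}$, and $s_4(b)<\rho^4$. This proves the assertion about
$b$. In particular the functions \eqref{eq:functions} are linearly independent
on $S_\rho$, and the assertion about almost every set follows as in Theorem
\ref{thm:main}.

\emph{Step 1: tilted cumulants.} Let $\cO_\alpha$ be the class of functions of
$t$ which, for every $\theta<\pi/2$, are holomorphic and $O(|t|^\alpha)$ for
sufficiently small $t$ in the sector $|\arg t|<\theta$. By Cauchy's estimates,
$\cO_\alpha$ is stable under $t\,d/dt$. We call a function \emph{flat} if it
belongs to every $\cO_\alpha$.

Let $\Xi$ be one of the variables $X_i$, and put
$$F(t,z)=\E e^{-t\Xi^2+z\Xi},\qquad \operatorname{Re}t>0,\quad z\in\C.$$
This function is holomorphic. If $|\arg t|<\theta$ and $|z|\leq|t|^{1/2}$, the
integrand is bounded by $e^{1/(4\cos\theta)}$. By dominated convergence,
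$F\to1$ uniformly in this region as $t\to0$. So for small $t$ the principal
logarithm $K=\log F$ is defined there, and it tends to zero uniformly. Put
$$\kappa_k(t)=\partial_z^kK(t,0),\qquad\lambda_k(t)=t^{k/2}\kappa_k(t),
\qquad k\geq1.$$
For $t>0$, the $\kappa_k(t)$ are the cumulants of the law of $\Xi$ reweighted
by $e^{-tx^2}$. Cauchy's estimates in $z$ show that $\lambda_k\in\cO_0$, that
$\lambda_k(t)\to0$, and that for fixed real $u$ and every $M$
\begin{equation}\label{eq:taylor}
K(t,-2tu)-K(t,0)-\sum_{k=1}^M\frac{(-2u)^k}{k!}t^{k/2}\lambda_k(t)
\in\cO_{(M+1)/2}.
\end{equation}

The equation $F_t=-F_{zz}$ gives $K_t=-K_{zz}-K_z^2$. Differentiating $k\geq1$
times in $z$, we find
\begin{equation}\label{eq:recursion}
\lambda_{k+2}=\frac k2\lambda_k-t\lambda_k'
-\sum_{l=0}^k\binom kl\lambda_{l+1}\lambda_{k-l+1}.
\end{equation}
In particular,
\begin{equation}\label{eq:four}
\lambda_4=\lambda_2-t\lambda_2'-2\lambda_2^2-2\lambda_1\lambda_3.
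\end{equation}
If $k$ is odd, every product in \eqref{eq:recursion} has a factor of odd index.
If $k\geq3$, every product has a factor of index other than $2$. By induction
on $k$ we obtain:
\begin{enumerate}
\item[(a)] if $\lambda_1\in\cO_\alpha$, then $\lambda_k\in\cO_\alpha$ for all
odd $k$;
\item[(b)] if $\lambda_1,\lambda_4\in\cO_\alpha$, then
$\lambda_k\in\cO_\alpha$ for all $k\neq2$.
\end{enumerate}

\emph{Step 2: flatness.} We add an index $j$ to the functions belonging to the
class $I_j$. By independence, for small $t$ in a sector,
$$\log\E e^{-t|X+a|^2}=-t\rho^2+\sum_j\sum_{i\in I_j}K_j(t,-2ta_i).$$
Under either hypothesis, the left sides for two points of $A$ differ by a flat
function. By \eqref{eq:taylor}, every weight $c$ on $A$ with $c[1]=0$
therefore satisfies
\begin{equation}\label{eq:identity}
\sum_{k=1}^M\frac{(-2)^k}{k!}t^{k/2}\sum_jc[s_{k,j}]\lambda_{k,j}
\in\cO_{(M+1)/2}\qquad\text{for all }M.
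\end{equation}
Put $\Delta_j=\lambda_{2,j}-\lambda_{2,1}$, and consider the statement
\begin{equation}\label{eq:induction}
\lambda_{1,j}\in\cO_{\alpha+1}\ \text{ and }\ \Delta_j\in\cO_{\alpha+1/2}
\ \text{ for all }j,\qquad\lambda_{4,1}\in\cO_\alpha.
\end{equation}
It holds for $\alpha=-1$. Suppose that it holds for some $\alpha$. By (a),
$\lambda_{3,j}\in\cO_{\alpha+1}$. By \eqref{eq:four},
$\lambda_{4,j}-\lambda_{4,1}\in\cO_{\alpha+1/2}$. By (b),
$\lambda_{k,j}\in\cO_\alpha$ for $k\geq5$. Also
$\sum_jc[s_{2,j}]=\rho^2c[1]=0$. For large $M$, relation \eqref{eq:identity}
thus reduces to
\begin{equation}\label{eq:reduced}
-2t^{1/2}\sum_jc[s_{1,j}]\lambda_{1,j}+2t\sum_{j\geq2}c[s_{2,j}]\Delta_j
+\frac23t^2c[s_4]\lambda_{4,1}\in\cO_{\alpha+5/2}.
\end{equation}
The functions \eqref{eq:functions} remain linearly independent on $A$ when
$s_{2,1}$ is replaced by $1$. So the numbers $c[\,\cdot\,]$ in
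\eqref{eq:reduced} can be prescribed arbitrarily while $c[1]=0$. Isolating one
term at a time, we get
$$\lambda_{1,j}\in\cO_{\alpha+2},\qquad\Delta_j\in\cO_{\alpha+3/2},\qquad
\lambda_{4,1}\in\cO_{\alpha+1/2}.$$
Hence \eqref{eq:induction} holds for $\alpha+1/2$. It follows that all the
functions $\lambda_{1,j}$, $\Delta_j$ and $\lambda_{4,j}$ are flat.

\emph{Step 3: the Riccati equation.} Fix a class, omit the index $j$, and let
$t\downarrow0$ through real values. We write $O(t^\infty)$ for a term which is
$O(t^M)$ for every $M$. If $\Xi$ is constant, then $\Xi=\kappa_1=0$, and we put
$\sigma=0$. Otherwise let $\Xi'$ be an independent copy of $\Xi$. For $t\leq1$,
$$\kappa_2(t)=\frac{\E\big((\Xi-\Xi')^2e^{-t(\Xi^2+\Xi'^2)}\big)}{2F(t,0)^2}
\geq\frac12\E\big((\Xi-\Xi')^2e^{-\Xi^2-\Xi'^2}\big)>0.$$
By \eqref{eq:four} and Step 2, $\kappa_2'=-2\kappa_2^2+O(t^\infty)$. Therefore
$1/\kappa_2=C+2t+O(t^\infty)$ with $C\geq0$. Since $t\kappa_2=\lambda_2\to0$,
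we have $C>0$, and we put $\sigma^2=1/C$. Now
$K_t(t,0)=-\kappa_2-\kappa_1^2$ and $K(t,0)\to0$, so
$$\E e^{-t\Xi^2}=(1+2\sigma^2t)^{-1/2}+O(t^\infty),\qquad
\E\big(\Xi e^{-t\Xi^2}\big)=\kappa_1(t)F(t,0)=O(t^\infty).$$

By the first relation and the binomial theorem, $t^{-m}\E(1-e^{-t\Xi^2})^m$
differs by $O(t^\infty)$ from the same expression for an $N(0,\sigma^2)$
variable. By monotone convergence, $\Xi$ has the even moments of
$N(0,\sigma^2)$. The second relation then shows that its odd moments vanish.
The normal law is determined by its moments, so $\Xi\sim N(0,\sigma^2)$.
Finally, the variances of the classes agree, because
$\sigma_j^2-\sigma_1^2=\lim_{t\downarrow0}\Delta_j(t)/t=0$.
\end{proof}

The case $N=1$ is the announced form of the Kagan--Shalaevski theorem.

\begin{cor}\label{cor:three}
Let $X_1,\dots,X_n$, $n\geq2$, be i.i.d. Suppose that $\sum_i(X_i+a_i)^2$ has
the same law for three vectors $a$ of equal length, and that the three points
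$(s_1(a),s_4(a))$ are not collinear. Then $X_1\sim N(0,\sigma^2)$ for some
$\sigma\geq0$.
\end{cor}
\begin{proof}
For $N=1$ the functions \eqref{eq:functions} are $s_1$, $\rho^2$ and $s_4$.
\end{proof}

One may take $\rho e_1$, $-\rho e_1$ and any $b\in S_\rho$ off the coordinate
axes. If $X_1$ is symmetric, the first two shifts give the same law
automatically. Among symmetric laws, the single identity in law between
$|X+\rho e_1|^2$ and $|X+b|^2$ therefore characterizes the normal ones. This is
a quadratic counterpart of P\'olya's theorem.

Three shifts also suffice in the theorem of Kagan and Letac \cite{KL}.

\begin{theo}\label{thm:anova}
Let $X_1,\dots,X_n$, $n\geq3$, be i.i.d.\ with sample mean $\overline X$. Put
$q=4$ if $n\geq4$, and $q=6$ if $n=3$. Let $A$ consist of three vectors with
$s_1(a)=0$ and $s_2(a)=\rho^2$ such that the points $(s_3(a),s_q(a))$ are not
collinear. If $\sum_i(X_i-\overline X+a_i)^2$ has the same law for the three
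$a\in A$, then $X_1$ is normal.
\end{theo}
\begin{proof}
We work in the hyperplane $s_1=0$, of dimension $d=n-1$. Let $v_i$ be the
projection of $e_i$ onto it. Then $\<\xi,v_i\>=\xi_i$ on the hyperplane, and
the statistic equals $|Y+a|^2$ with $Y=\sum_iX_iv_i$. Symmetric polynomials are
generated by $s_1,\dots,s_n$. Hence on $S_\rho$ every symmetric polynomial of
degree less than $q$ is a combination of $1$ and $s_3$.

Let $\tilde A$ be the orbit of $A$ under permutations of the coordinates. The
vector $Y$ is $\tilde A$-invariant. Choose a weight $c$ on $A$ with
$c[1]=c[s_3]=0$ and $c[s_q]=1$, and average it over all permutations. The
averaged weight annihilates all polynomials of degree less than $q$. It defines
a polynomial $H\in\cD_q(\tilde A)$ with $H(\pm v_i)=c[s_q]/n>0$. By Proposition
\ref{prop:moments}, $Y$ has all moments, and so does $X_1$.

Put $h_k=\sum_iZ_k(\cdot,v_i)$. The $v_i$ have equal lengths, so by
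\eqref{eq:zonal} the harmonic component of degree $k$ of $s_p$ is a positive
multiple of $h_k$. On $S_\rho$ we have $s_1=0$, and $s_p$ is constant for even
$p<q$. Therefore $h_1=0$, and $h_k=0$ for even $k$ with $0<k<q$. It follows
that $1,h_3,h_q$ span the same three-dimensional space on $S_\rho$ as
$1,s_3,s_q$.

Since $T_p=r_p(X_1)s_p$, the minimum in Lemma \ref{lem:first} can be attained
only with $k=3$ or $k=q$. If the cumulants of $Y$ were not radial, the function
\eqref{eq:first} would thus be a nonconstant combination of $1,s_3,s_q$ that is
constant on $A$. This contradicts the assumption on $A$. Lemma
\ref{lem:radial} and Cram\'er's theorem complete the proof.
\end{proof}

Almost every triple satisfies the assumption of Theorem \ref{thm:anova},
because on $S_\rho$ the function $s_3$ is odd and nonzero, while $s_q$ is even
and nonconstant. For $n=3$ we have $s_6=\rho^6/4+s_3^2/3$, so it is enough that
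the three values of $s_3$ be distinct.

Our last result shows that for generic shifts the number $2N+1$ cannot be
lowered in the moment form of Theorem \ref{thm:KS}.

\begin{prop}\label{prop:sharp}
Let $A\subset S_\rho\subset\R^n$ be a finite set on which the functions
$s_{1,j},s_{2,j}$, $1\leq j\leq N$, span all real functions. This holds for
almost every set of at most $2N$ points. Then there are independent nonnormal
variables $X_1,\dots,X_n$, identically distributed within each class, such that
$X$ is $A$-invariant in moments.
\end{prop}
\begin{proof}
The assertion about almost every set follows as before from the linear
independence of these $2N$ functions on $S_\rho$.

We construct the moments $\mu_{p,j}$ of the class $I_j$ recursively, starting
from $\mu_{0,j}=1$ and $\mu_{1,j}=0$. Then $\E|X+a|^2$ is constant on $A$. Let
$m\geq2$. Expanding $(|X|^2+\rho^2+2\<a,X\>)^m$ and using that the means
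vanish, we get
$$\E|X+a|^{2m}=C_m+2m\sum_j\mu_{2m-1,j}s_{1,j}(a)
+2m(m-1)\sum_j\mu_{2m-2,j}s_{2,j}(a)+R_m(a).$$
Here $C_m$ does not depend on $a\in S_\rho$, and $R_m$ involves only moments of
order at most $2m-3$. Once those have been chosen, the assumption on $A$ allows
us to choose $\mu_{2m-2,j}$ and $\mu_{2m-1,j}$ so that the right side is
constant on $A$.

It stays constant if we add the same number to all the $\mu_{2m-2,j}$, because
$\sum_js_{2,j}=\rho^2$. We take this number so large that the Hankel matrices
$(\mu_{p+p',j})_{0\leq p,p'\leq m-1}$ are positive definite. This is possible
by induction, since $\mu_{2m-2,j}$ occurs only as the last diagonal entry. For
$m=3$ we also require $\mu_{4,j}>3\mu_{2,j}^2$. By Hamburger's theorem
\cite{Akh}, a sequence with positive definite Hankel matrices is a moment
sequence. The resulting laws have nonzero fourth cumulants.
\end{proof}

\begin{center} Open Problems and Remarks
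\end{center}

\noindent \textbf{Problem 1.} The laws in Proposition \ref{prop:sharp} need not
be determined by their moments, so we have not proved that the numbers $3$ and
$2n+1$ are optimal for equality in law. In our explicit sets the point $b$
cannot be omitted, since all symmetric i.i.d.\ variables are $A$-invariant for
$A=\{\pm\rho e_1,\dots,\pm\rho e_n\}$. Is there, for every pair $a,b$ with
$|a|=|b|$, a nonnormal i.i.d.\ sample for which $|X+a|$ and $|X+b|$ have the
same law?

\noindent \textbf{Problem 2.} In Theorem \ref{thm:main} the $4n+1$ points on a
circle serve to produce the moments. Theorem \ref{thm:KS} shows that they can
be dispensed with when $Q(x)=|x|^2$. For which other forms do $2n+1$ generic
shifts suffice without any moment assumption?

\end{document}
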